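# How Many Games Does It Take to Validate a Pattern? Matching Bounds for Bandit-Based Genetic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bandit-based genetic programming algorithm (BGP) of Hoock and Teytaud improves a Go program by racing patterns with jokers against a baseline. It treats the patterns as unrelated arms, so it must simulate all of them before it can report that none is useful. We determine how much can be saved, in the worst case, by an algorithm that uses the structure of patterns but still sees only wins and losses.

Let $S$ be the set of patterns specifying at most $k\ge2$ cells, let $\varepsilon\le10^{-3}$ be the margin, and let $\delta\le1/4$ be the risk. The answer depends on a bound $\Lambda$, known to the algorithm, on the *influence* of a pattern. This is the sum, along one game, of the squared changes it can make to the program's random choices. For $\Lambda\ge10$, the optimal number of games is, up to absolute factors,
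$$|S|^{\Theta(\alpha)}\,\varepsilon^{-2}\log(1/\delta),\qquad \alpha=\min\Big\{1,\sqrt{(\Lambda+\log(1/\varepsilon))/k}\Big\}.$$
The length of the game does not appear. The upper bound is attained without adaptivity, and the lower bound holds even when each individual bias is arbitrarily weak. The constants in the exponent are far apart, so the result concerns orders of growth.

**Keywords:** Genetic programming, races, lower bounds, approximate degree, vector-valued martingales.

## 1 Introduction

Genetic programming with a noisy fitness has to pay for every statement it makes about a mutation. Hoock & Teytaud (2010) prove that BGP is consistent. With high probability, it accepts only a mutation of efficiency above $0.501$, and it does accept one if some mutation exceeds $0.504$. They name as their main further work the cost of the search as a function of the number of patterns.

Their mutations are not arbitrary. Each is a mask with jokers that biases the program wherever it matches, and different masks share conditions. They also show a large Go shape that is good although a small shape inside it is very bad. This raises two questions:

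- can games played with small patterns validate a large pattern that is never played?
- the pattern is consulted many times in a game, at positions that depend on its own earlier effects; how much does this cost?

We answer both, with thresholds $\frac12+\varepsilon$ and $\frac12+4\varepsilon$ for $\varepsilon\le10^{-3}$. The original thresholds are the case $\varepsilon=10^{-3}$. The relevant parameter is the influence $\Lambda$ defined in Section 3. For $H$ consultations, each shifting a nearly fair binary choice by $\beta$, it equals $\beta^2H$. With $\alpha$ as in the abstract and absolute constants $c,C>0$, we prove the following.

- Given $\Lambda$, all patterns can be evaluated from $|S|^{C\alpha}\varepsilon^{-2}\log(1/\delta)$ games (Theorem 4.3).
- If $\Lambda\ge10$, every algorithm that sees only rewards needs $c|S|^{c\alpha}\varepsilon^{-2}\log(1/\delta)$ games in the worst case (Theorem 5.4).
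- If $\Lambda\ge k+2$, BGP is worst-case optimal up to logarithmic factors (Proposition 5.5).

In particular, for fixed $\varepsilon,\delta$ and $k\to\infty$, validation with $|S|^{o(1)}$ games is possible exactly when $\Lambda=o(k)$.

For unrelated arms, races are well understood (Even-Dar *et al.*, 2006). Finding one arm above a baseline is studied by Katz-Samuels & Jamieson (2020), and solved up to logarithmic factors by Li & Cheung (2026). These bounds are at least linear in $|S|$ when no arm is good.

If the pattern is consulted only once, its efficiency is an affine function of a conjunction. The square root is then familiar from approximate inclusion–exclusion (Linial & Nisan, 1990) and from the approximate degree $\Theta(\sqrt{k\log(1/\varepsilon)})$ of a conjunction (Buhrman *et al.*, 1999). Lower bounds for correlational queries are given by Feldman (2011) and Gollakota *et al.* (2020). We do not claim the square root for one consultation as new.

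For several consultations, the closest work we know is Bun *et al.* (2021). They approximate a function $f$ of $m$ overlapping conjunctions on $k$ variables by a polynomial of degree $O\big((k\,\widetilde{\deg}(f)\log m)^{1/2}\big)$. This does not settle our problem, for two reasons. A game can reach exponentially many positions, so $\log m$ can be as large as $k$. Also, a low approximate degree does not allow extrapolation from small patterns: a function that vanishes except on one full pattern has approximate degree $O(\sqrt k)$.

The main new step is Lemma 4.1, which bounds the efficiency of a pattern whose conditions are kept with a complex "probability". Expanding the game into conjunctions and taking absolute values gives a bound governed by $\beta H$. The lemma gives $\beta^2H$, with no logarithmic loss, however the positions depend on the past. For example, with fixed $\varepsilon,\delta$, $H=k^{3/2}$ and $\beta=k^{-1/2}$, the first bound saves nothing, while ours gives $|S|^{O(k^{-1/4})}$ games.

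Several ideas come from elsewhere. Charging $\beta^2$ for a query of bias $\beta$ appears in Ben-David & Blais (2020). Deriving analyticity from commuting projections on a Banach space goes back to Pisier (1982). Complex analysis is used for related extrapolation problems by Borwein *et al.* (1999) and Moitra & Saks (2013). Our hard games combine a variant of the dual polynomial of Špalek (2008), the planting of Sherstov (2011) as used by Gollakota *et al.* (2020), and a noise-tolerant form of the parity-of-conjunctions example in Bun *et al.* (2021).

Section 2 collects standard inequalities and Section 3 defines the model. Section 4 gives the algorithm and its analysis. Section 5 gives the lower bounds.

## 2 Non-asymptotic inequalities

Logarithms are natural. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

Hoeffding's bound says that the mean of $N$ independent variables in $[-M,M]$ exceeds its expectation by $r$ or more with probability at most $\exp(-Nr^2/(2M^2))$.

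Write $\mathrm{kl}$ for the relative entropy of Bernoulli laws. Since $\mathrm{kl}(\frac12,\frac12+x)=-\frac12\log(1-4x^2)$, we have
$$\mathrm{kl}(\tfrac12,\tfrac12+x)\le7x^2\qquad\text{for }|x|\le5/12. \tag{1}$$

A real polynomial $P$ of degree at most $r$ on the uniform cube $\{-1,1\}^B$ satisfies (O'Donnell, 2014, Theorem 9.22)
$$\|P\|_2\le \mathrm e^{r}\|P\|_1. \tag{2}$$

Finally, we use the smoothness of $L_p$ (Pinelis, 1994). We recall the proof because we need complex functions.

**Lemma 2.1 (Smoothness).** *Let $2\le p<\infty$, let $X,X'$ be complex functions in $L_p$, and let $g$ be a real random variable with finite support and mean zero. Then*
$$\mathbb E\|X+gX'\|_p^2\le\|X\|_p^2+(p-1)\,\mathbb E[g^2]\,\|X'\|_p^2 .$$

**Proof:** By Taylor's formula, it suffices to show that $r\mapsto\|X+rX'\|_p^2$ has second derivative at most $2(p-1)\|X'\|_p^2$ on $\mathbb R$. If this function vanishes somewhere, it is a quadratic with second derivative $2\|X'\|_p^2$.

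Otherwise $J(r)=\|X+rX'\|_p^p$ is positive and twice continuously differentiable. Hölder's inequality gives
$$J''\le p(p-1)\int|X+rX'|^{p-2}|X'|^2\le p(p-1)J^{1-2/p}\|X'\|_p^2 .$$
Since $2/p\le1$, we have $(J^{2/p})''\le\frac2pJ^{2/p-1}J''$, and the claim follows. □

## 3 Patterns and their influence

Throughout, $q\ge2$, $2\le k\le n$, $0<\varepsilon\le10^{-3}$ and $0<\delta\le1/4$.

A *position* assigns one of $q$ symbols to each of $n$ cells. A *pattern* is a set of at most $k$ conditions "cell $i$ holds symbol $a$", on distinct cells. The other cells are jokers. Put $\chi(s,x)=1$ if position $x$ satisfies all conditions of $s$, in which case $s$ *matches* $x$. Otherwise put $\chi(s,x)=-1$. With $b=qn/k\ge2$, the set $S$ of patterns satisfies
$$b^k\le|S|\le(\mathrm eb)^k\le b^{3k}. \tag{3}$$

A *simulator* describes one game, including the program and its fixed opponent. It is a finite rooted tree in which:

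- each internal node $v$ carries a position $x_v$ and two laws $P_v^+,P_v^-$ on its children, each child having positive probability under at least one of them;
- each leaf carries a reward in $\{0,1\}$.

To simulate $s$, walk down from the root, using $P_v^+$ when $s$ matches $x_v$ and $P_v^-$ otherwise. The *efficiency* $e(s)$ is the expected reward. The baseline always uses $P_v^-$ and has expected reward $1/2$.

The influence of a node is the squared Le Cam distance
$$I_v=\frac12\sum_{u\text{ child of }v}\frac{(P_v^+(u)-P_v^-(u))^2}{P_v^+(u)+P_v^-(u)}\in[0,1].$$
The *influence of the simulator* is the largest sum of the $I_v$ along a path from the root to a leaf. Three cases are worth noting:

- A *chance node* has $P_v^+=P_v^-$ and influence $0$.
- A *$\beta$-node*, for $0<\beta\le1$, draws a sign with mean $\beta\chi(s,x_v)$. It has influence $\beta^2$.
- If a match multiplies the weights of some moves by $\mathrm e^{\theta}$ before normalization, then $I_v\le\tanh^2(\theta/2)\le\theta^2/4$.

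An algorithm chooses patterns to simulate, possibly adaptively and at random. It observes only the rewards and does not know the tree. As in Theorem 4.2 of Hoock & Teytaud (2010), it is *consistent* on a simulator if, with probability at least $1-\delta$, it halts and:

1. any pattern it accepts has efficiency greater than $\frac12+\varepsilon$;
2. it accepts a pattern if some pattern has efficiency greater than $\frac12+4\varepsilon$.

At most one pattern is accepted. Given a bound $\Lambda$ on the influence, we set
$$L=\Lambda+\log(1/\varepsilon),\qquad \alpha=\min\{1,\sqrt{L/k}\}.$$

## 4 Theoretical analysis of validation by extrapolation

Fix a simulator of influence at most $\Lambda$ and a pattern $s$. Define the polynomial
$$F(t)=\sum_{s'\subseteq s}t^{|s'|}(1-t)^{|s|-|s'|}e(s').$$
For $t\in[0,1]$, this is the mean efficiency when each condition of $s$ is kept with probability $t$. Small patterns describe $F$ near $0$, and we want $F(1)=e(s)$. To pass from one to the other, we need to control $F$ in the complex plane.

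**Lemma 4.1 (Growth of $F$).** *If $\operatorname{Re}\lambda>0$, then*
$$|F(1-\mathrm e^{-\lambda})|\le\exp\Big(18\Lambda\frac{|\lambda|^2}{(\operatorname{Re}\lambda)^2}\Big).$$

**Proof:** First, we express all efficiencies under one law. Put
$$Q_v=\frac{P_v^++P_v^-}2,\qquad g_v=\frac{P_v^+-P_v^-}{P_v^++P_v^-}.$$
Then $P_v^\pm=(1\pm g_v)Q_v$. Under $Q_v$, the variable $g_v$ has mean $0$ and second moment $I_v$. Let $\mathbb E_Q$ refer to the walk that uses $Q_v$ at every node, and let $R$ be its reward. Below, products run over the internal nodes of the path, and $g_v$ is evaluated at the chosen child.

Let $U_v$ be the set of conditions of $s$ that $x_v$ violates. For $U\subseteq s$, let $\eta_U(s')$ be the indicator of $s'\cap U=\emptyset$. For every $s'\subseteq s$,
$$e(s')=\mathbb E_Q\Big[R\prod_v\big(1+g_v(2\eta_{U_v}(s')-1)\big)\Big].$$
Expand the product as $\sum_Um_U\eta_U$, using only the rules $\eta_\emptyset=1$ and $\eta_U\eta_{U'}=\eta_{U\cup U'}$. The coefficients $m_U$ depend on the path but not on $s'$. The weighted sum defining $F$ sends $\eta_U$ to $(1-t)^{|U|}$. Hence
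$$F(1-\mathrm e^{-\lambda})=\mathbb E_Q\Big[R\sum_Um_U\,\mathrm e^{-\lambda|U|}\Big]. \tag{4}$$

Second, we represent the $\eta_U$ by projections on an $L_p$ space. Let $\theta=\arg\lambda\in(-\pi/2,\pi/2)$. The two numbers $\frac12(1\pm \mathrm i\mathrm e^{\mathrm i\theta})$ have sum $1$ and product $\frac12\cos\theta\,\mathrm e^{\mathrm i\theta}$. Let $\zeta$ be one of them with real part $\frac12(1-|\sin\theta|)$. Put $p=1/\operatorname{Re}\zeta\ge2$ and $\sigma^2=2|\lambda|/\cos\theta$. Then
$$\sigma^2\zeta(1-\zeta)=\lambda,\qquad p-1=\frac{1+|\sin\theta|}{1-|\sin\theta|}\le\frac4{\cos^2\theta}. \tag{5}$$

On an auxiliary probability space, take independent Gaussian variables $(Y_i)_{i\in s}$ with mean $-\sigma^2/2$ and variance $\sigma^2$. They satisfy
$$\mathbb E\,\mathrm e^{Y_i}=1,\qquad \mathbb E\,\mathrm e^{\zeta Y_i}=\mathbb E\,\mathrm e^{(1-\zeta)Y_i}=\mathrm e^{-\lambda/2}.$$
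Set $\varphi=\exp(\zeta\sum_iY_i)$ and $\psi=\exp((1-\zeta)\sum_iY_i)$. Then $\|\varphi\|_p=\|\psi\|_{p/(p-1)}=1$.

Let $\Pi_U$ be the operator that integrates out the variables indexed by $U$. It is a contraction of $L_p$, and
$$\Pi_\emptyset=\mathrm{Id},\qquad \Pi_U\Pi_{U'}=\Pi_{U\cup U'},\qquad \mathbb E[\psi\,\Pi_U\varphi]=\mathrm e^{-\lambda|U|}.$$
The $\Pi_U$ obey the same rules as the $\eta_U$, so
$$X:=\prod_v\big(\mathrm{Id}+g_v(2\Pi_{U_v}-\mathrm{Id})\big)\varphi=\sum_Um_U\Pi_U\varphi .$$
Eq. 4 and Hölder's inequality now give $|F(1-\mathrm e^{-\lambda})|\le\mathbb E_Q\|X\|_p$.

Third, we bound this norm. Let $X_v$ be the partial product, applied to $\varphi$, on arrival at $v$. The next one is $X_v+g_v(2\Pi_{U_v}-\mathrm{Id})X_v$. The operator $2\Pi_{U_v}-\mathrm{Id}$ has norm at most $3$. By Lemma 2.1, the conditional expectation of the next squared norm is at most $(1+9(p-1)I_v)\|X_v\|_p^2$. Therefore
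$$\|X_v\|_p^2\exp\Big(-9(p-1)\sum_{u\text{ before }v}I_u\Big)$$
is a supermartingale starting at $1$. It follows that $\mathbb E_Q\|X\|_p^2\le\exp(9(p-1)\Lambda)$. Take square roots and apply Eq. 5. □

Now set
$$A=2\cdot10^5L,\qquad d=\sqrt{kA},\qquad \tau=4d/k .$$

**Lemma 4.2 (Extrapolation from small patterns).** *Suppose $k\ge4A$. There are real numbers $c_{r,j}$, for $0\le j\le r\le k$, which depend only on $r,j,k,A$ and satisfy $|c_{r,j}|\le\mathrm e^{5d}\tau^j$, such that*
$$\Big|e(s)-\sum_{s'\subseteq s,\ |s'|\le17d}c_{|s|,|s'|}\,e(s')\Big|\le\frac\varepsilon2$$
*for every simulator of influence at most $\Lambda$ and every $s\in S$.*

**Proof:** We use Cauchy's formula with a damping factor, in the manner of Carleman. For $\operatorname{Re}z\ge0$, write $y=\operatorname{Im}z$ and put
$$t=\frac4{z+3},\qquad G(z)=F(t),\qquad K(z)=\exp\Big(A\big(z-\tfrac12z^{2/3}-\tfrac12\big)\Big),$$
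with the principal power. Then $G(1)=e(s)$ and $K(1)=1$. Since $\operatorname{Re}z^{2/3}\ge\frac12|y|^{2/3}$,
$$|K(z)|\le\exp\Big(A\big(\operatorname{Re}z-\tfrac14|y|^{2/3}-\tfrac12\big)\Big). \tag{6}$$

For $z\ne1$, write $1-t=\mathrm e^{-\lambda}$ with $|\operatorname{Im}\lambda|\le\pi$. Then
$$\operatorname{Re}\lambda\ge\frac{1-|1-t|^2}2=\frac{4(\operatorname{Re}z+1)}{|z+3|^2},\qquad|\operatorname{Im}\lambda|\le\pi|t|=\frac{4\pi}{|z+3|}.$$
The second inequality is immediate for $|t|\ge1$. For $|t|<1$ it follows from $|\arg(1-t)|\le\arcsin|t|$. Thus
$$\frac{|\lambda|^2}{(\operatorname{Re}\lambda)^2}\le1+\frac{\pi^2|z+3|^2}{(\operatorname{Re}z+1)^2}\le90+\frac{10y^2}{(\operatorname{Re}z+1)^2}. \tag{7}$$

Consider the bounded region $|y|^{2/3}/8<\operatorname{Re}z<d/A$. It contains $1$, because $d/A\ge2$. Its boundary consists of a curve $\Gamma$ on the left and a vertical segment $\Gamma'$ on the right. The function $GK$ is holomorphic inside and continuous on the closure, so
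$$e(s)=\frac1{2\pi\mathrm i}\int_{\Gamma\cup\Gamma'}\frac{G(z)K(z)}{z-1}\,\mathrm dz .$$

On $\Gamma$ we have $|z-1|\ge1/2$. With $u=|y|^{2/3}$, Lemma 4.1 and Eqs. 6–7 give
$$|GK|\le\exp\big(1620\Lambda+11520\Lambda u-A/2-Au/8\big)\le\exp(-A/4-Au/16).$$
Each half of $\Gamma$ has length element at most $(\frac18+\frac32\sqrt u)\,\mathrm du$. So $\Gamma$ contributes at most
$$\frac2\pi\,\mathrm e^{-A/4}\int_0^\infty\big(\tfrac18+\tfrac32\sqrt u\big)\mathrm e^{-u}\,\mathrm du\le\mathrm e^{-A/4}.$$

The real part of the contribution of $\Gamma'$ is $\sum_{s'\subseteq s}c_{|s|,|s'|}e(s')$, where
$$c_{r,j}=\operatorname{Re}\frac1{2\pi\mathrm i}\int_{\Gamma'}t^j(1-t)^{r-j}\frac{K(z)}{z-1}\,\mathrm dz .$$
On $\Gamma'$ we have $|z-1|\ge1$ and $|t|\le\tau$. Also $\frac1{2\pi}\int_{\Gamma'}|K|\,|\mathrm dz|\le\mathrm e^d$ by Eq. 6. Hence $|c_{r,j}|\le\mathrm e^d\tau^j(1+\tau)^k\le\mathrm e^{5d}\tau^j$.

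Dropping the terms with $|s'|>17d$ changes the sum by at most
$$\mathrm e^{5d}\sum_{j>17d}\frac{(4d)^j}{j!}\le\exp(5d-17d+4\mathrm ed)\le\mathrm e^{-d}.$$
Finally, $\mathrm e^{-A/4}+\mathrm e^{-d}\le\varepsilon/2$. □

The algorithm estimates all these sums from the same games.

> **Validation by extrapolation.**
>
> **if** $k<4A$ **then**
> - Simulate every pattern $\lceil\varepsilon^{-2}\log(2|S|/\delta)\rceil$ times, and let $\hat e(s)$ be its mean reward.
>
> **else**
> - Let $Z=\sum_{s\in S,\,|s|\le17d}\tau^{|s|}$, $M=Z\mathrm e^{5d}$ and $N=\lceil2M^2\varepsilon^{-2}\log(2|S|/\delta)\rceil$.
> - Draw $s_1,\dots,s_N$ independently among the patterns of size at most $17d$, with probabilities $\tau^{|s|}/Z$.
> - Simulate each $s_i$ once, obtaining the reward $R_i$.
> - For every $s\in S$, let $\hat e(s)=\frac ZN\sum_{i:\,s_i\subseteq s}\tau^{-|s_i|}c_{|s|,|s_i|}R_i$.
>
> **end if**
>
> Accept a maximizer of $\hat e$ if its value exceeds $\frac12+\frac52\varepsilon$. Otherwise accept nothing.

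**Theorem 4.3 (Consistency and cost).** *Let $\Lambda\ge0$. On every simulator of influence at most $\Lambda$:*

1. *with probability at least $1-\delta$, all patterns satisfy $|\hat e(s)-e(s)|\le3\varepsilon/2$;*
2. *the algorithm is consistent;*
3. *it uses at most $|S|^{C\alpha}\varepsilon^{-2}\log(1/\delta)$ simulations.*

**Remark:** We count games, not arithmetic. Maximizing $\hat e$ may still require enumerating $S$.

**Proof:** If $k<4A$, item 1 follows from Hoeffding's bound and a union bound. Otherwise, $\hat e(s)$ is the mean of $N$ independent variables in $[-M,M]$, and its expectation is the sum in Lemma 4.2. It deviates from that sum by more than $\varepsilon$ with probability at most $\delta/|S|$. This proves item 1, and item 2 follows from the choice of threshold.

For item 3, Eq. 3 gives $|S|^\alpha\ge b^{\sqrt k}\ge2$ and $\log(2|S|)\le4k\log b\le|S|^{5\alpha}$. So constants and factors $\log(2|S|)$ can be absorbed into $|S|^{C\alpha}$. If $k<4A$, then $\alpha\ge1/900$ and we are done. Otherwise,
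$$Z\le\sum_{j\le17d}\frac{(nq\tau)^j}{j!}=\sum_{j\le17d}\frac{(4db)^j}{j!}\le b^{17d}\mathrm e^{4d}.$$
Thus $M\le b^{30d}\le|S|^{30d/k}$, and $d/k=\sqrt{2\cdot10^5}\,\alpha$. □

## 5 Lower bounds

We build games in which a good pattern is hidden and any fixed pattern is very likely to have efficiency exactly $1/2$. Let $\mathcal G_0$ be the simulator whose reward is a fair coin. From now on, $N$ is the possibly random number of simulations used by an algorithm.

### 5.1 Three lemmas

**Lemma 5.1 (Cost of a hidden effect).** *Let $\mathcal G$ be a random simulator taking finitely many values. Suppose that each value has a pattern of efficiency greater than $\frac12+4\varepsilon$, and that for every $s$,*
$$|e_{\mathcal G}(s)-\tfrac12|\le\tfrac5{12},\qquad\mathbb E\big(e_{\mathcal G}(s)-\tfrac12\big)^2\le V,\qquad\mathbb P\big(e_{\mathcal G}(s)\ne\tfrac12\big)\le\tfrac14 .$$
*Consider an algorithm consistent on $\mathcal G_0$ and on all values of $\mathcal G$. Then $\mathbb EN\ge\log(1/\delta)/(21V)$ on $\mathcal G_0$, and $\mathbb EN\ge1/(224V)$ on some value of $\mathcal G$.*

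**Proof:** Stop the algorithm after at most $N_0$ simulations. Consider the relative entropy of its transcript under $\mathcal G_0$ with respect to its transcript under a value of $\mathcal G$. By the chain rule and Eq. 1, its average over $\mathcal G$ is at most $7V\,\mathbb E_{\mathcal G_0}\min(N,N_0)$.

The event "the algorithm has halted without accepting" has probability at most $\delta$ under each value of $\mathcal G$. Under $\mathcal G_0$, its probability tends to at least $1-\delta$ as $N_0\to\infty$. Data processing gives
$$7V\,\mathbb E_{\mathcal G_0}N\ge\mathrm{kl}(1-\delta,\delta)\ge\tfrac13\log(1/\delta).$$

For the second claim, take $N_0=\lfloor1/(56V)\rfloor$. By Pinsker's and Jensen's inequalities, the average total variation between the transcripts is at most $1/4$. A run on $\mathcal G_0$ is independent of $\mathcal G$, so it accepts a pattern with $e_{\mathcal G}(s)\ne\frac12$ with probability at most $1/4$.

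A run on $\mathcal G$ therefore succeeds within $N_0$ simulations with probability at most $1/2$. It eventually succeeds with probability at least $3/4$. Hence $\mathbb P(N\ge N_0+1)\ge1/4$. □

The next lemma provides signed weights that small patterns cannot detect.

**Lemma 5.2 (Cancellation in a block; after Špalek, 2008).** *On the subsets of a set of $h\ge1$ cells, there is a real function $w$ with $w(\emptyset)=1$ and $\sum_U|w(U)|\le9$, such that*
$$W(T):=\sum_{U:\,U\cap T=\emptyset}w(U)=0\qquad\text{whenever }|T|\le\sqrt{h/2}.$$

**Proof:** Let $r=\lfloor\sqrt{h/2}\rfloor$, and let $P$ be a polynomial of degree at most $r$. Then $(P(2i^2)-P(1))/(1-2i^2)$ is a polynomial in $i$ of degree less than $2r$, and is zero if $r=0$. Its finite difference of order $2r$ vanishes:
$$\sum_{i=-r}^r(-1)^i\frac{\binom{2r}{r+i}}{\binom{2r}r}\,\frac{P(2i^2)-P(1)}{1-2i^2}=0 .$$
This identity has the form $\sum_{j=0}^hw_jP(j)=0$, with $w_0=1$ and $\sum_j|w_j|\le2(1+\pi^2/3)<9$.

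Spread $w_j$ evenly over the sets of size $j$. The fraction of these sets that avoid $T$ is $\binom{h-j}{|T|}/\binom h{|T|}$. This is a polynomial of degree $|T|$ in $j$, so $W(T)=0$ for $|T|\le r$. □

We will combine many noisy signs. Their product would have an exponentially small mean, so we use the following substitute. Functions on the cube are identified with their multilinear extensions.

**Lemma 5.3 (A reward without low-degree terms).** *Let $0<\rho\le1$, and let $a,B\ge1$ be integers with $\rho^2B\ge16(a+1)$. There is a function $f:\{-1,1\}^B\to[-1,1]$ with no monomial of degree less than $a$ and with $f(\rho,\dots,\rho)\ge1/2$.*

**Proof:** Work with the uniform law on the cube. Let $\Phi(\xi)=\prod_j(1+\rho\xi_j)$ and $E=\{\sum_j\xi_j\ge\rho B/2\}$. Hoeffding's bound gives
$$\mathbb P(E)\le\mathrm e^{-\rho^2B/8},\qquad\mathbb E[\Phi\mathbf 1_E]\ge1-\mathrm e^{-\rho^2B/8}>\tfrac34 .$$
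Suppose that a polynomial $P$ of degree less than $a$ satisfies $\|\Phi-P\|_1\le1/2$. Then $\|P\|_1\le3/2$. Eq. 2 and the Cauchy–Schwarz inequality give
$$\mathbb E[P\mathbf 1_E]\le\tfrac32\,\mathrm e^{a-1-\rho^2B/16}<\tfrac14,$$
which contradicts $\|\Phi-P\|_1\le1/2$.

By the duality of $L_1$ and $L_\infty$, some $f$ with $\|f\|_\infty\le1$ is orthogonal to all such polynomials and has $\mathbb E[f\Phi]\ge1/2$. This expectation equals $f(\rho,\dots,\rho)$. □

### 5.2 The matching bound

**Theorem 5.4 (Lower bound).** *Let $\Lambda\ge10$ and $0<\beta\le1$. Consider the simulators of influence at most $\Lambda$ built from chance nodes and $\beta$-nodes. Every algorithm consistent on all of them satisfies:*

1. *$\mathbb EN\ge c|S|^{c\alpha}\varepsilon^{-2}\log(1/\delta)$ on $\mathcal G_0$;*
2. *$\mathbb EN\ge c|S|^{c\alpha}\varepsilon^{-2}$ on one of these simulators that has a pattern of efficiency $\frac12+5\varepsilon$.*

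**Proof:** The construction has the following parameters, which are fixed at the end:

- integers $B\ge a\ge2$ and $\ell\ge1$, with $B\ell\le k$;
- a function $f:\{-1,1\}^B\to[-1,1]$ with no monomial of degree less than $a$;
- a number $0<\kappa\le5/12$.

*The hidden pattern.* Let $m=\lfloor n/k\rfloor$, and fix $k$ disjoint groups of $m$ cells. Choose one *hidden cell* uniformly in each group, and choose a uniform position $x^*$, all independently. These choices determine the simulator. Let $s^*$ be the restriction of $x^*$ to the hidden cells.

Among the hidden cells, form disjoint blocks $\mathcal B_{j,i}$, for $j\le B$ and $i\le\ell$, each of size $h=\lfloor k/(B\ell)\rfloor$. Give each block the weights of Lemma 5.2, and put $\omega=\sum_U|w(U)|\le9$.

*The game.* A game consists of $B$ independent probes. Probe $j$ runs as follows.

- For each $i\le\ell$, independently draw $U_i\subseteq\mathcal B_{j,i}$ with probability $|w(U_i)|/\omega$. Let $\sigma$ be the product of the signs of the $w(U_i)$.
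- Obtain a position $x$ from $x^*$ by changing the symbol in every cell of $\bigcup_iU_i$ to the next one in cyclic order.
- Visit $\nu$ successive $\beta$-nodes carrying $x$, where $\nu$ is odd and $3\le\nu\beta^2\le5$. Let $\xi_j$ be $\sigma$ times the majority of the signs drawn.

The reward is $1$ with probability $\frac12+\kappa f(\xi_1,\dots,\xi_B)$. The influence is at most $5B$.

*The efficiencies.* By Cantelli's inequality, the majority differs from $\chi(s,x)$ with probability at most $1/(1+\nu\beta^2)\le1/4$. By symmetry, its mean given $x$ is $\gamma\chi(s,x)$ for a constant $\gamma\ge1/2$. Also $\mathbb E\sigma=0$, since $W(\emptyset)=0$. Therefore
$$\mu_j(s):=\mathbb E\xi_j=2\gamma\,\mathbb E\big[\sigma\mathbf 1\{s\text{ matches }x\}\big],\qquad e(s)=\tfrac12+\kappa f(\mu_1(s),\dots,\mu_B(s)).$$
For the baseline all $\mu_j$ vanish, so its efficiency is $1/2$.

Suppose that $s$ matches $x^*$, and let $T_{j,i}$ be the set of cells of $\mathcal B_{j,i}$ that $s$ specifies. Then $s$ matches $x$ exactly when each $U_i$ avoids $T_{j,i}$. Hence
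$$\mu_j(s)=2\gamma\,\omega^{-\ell}\prod_{i\le\ell}W(T_{j,i}). \tag{8}$$
In particular, $\mu_j(s^*)=\rho:=2\gamma\omega^{-\ell}\in[9^{-\ell},1]$. We take $\kappa=5\varepsilon/f(\rho,\dots,\rho)$, so that $e(s^*)=\frac12+5\varepsilon$. The bound on $\kappa$ is checked below.

Now let $s$ be any pattern with $e(s)\ne1/2$. At least $a$ of the $\mu_j(s)$ are nonzero. If $\mu_j(s)\ne0$, then $s$ agrees with $x^*$ outside the blocks of probe $j$. This holds for two probes with disjoint blocks, so $s$ matches $x^*$. By Eq. 8 and Lemma 5.2, $s$ then specifies at least
$$D:=a\ell\big(\lfloor\sqrt{h/2}\rfloor+1\big)\ge\frac a2\sqrt{\frac{k\ell}B} \tag{9}$$
hidden cells. Here we used $h\ge k/(2B\ell)$.

A fixed pattern $s$ with $|s|\ge D$ matches $x^*$ with probability $q^{-|s|}$. Independently, it specifies at least $D$ hidden cells with probability at most $\binom{|s|}Dm^{-D}\le2^{|s|}m^{-D}$. So every $s$ satisfies
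$$\mathbb P\big(e(s)\ne\tfrac12\big)\le\min\{q^{-D},m^{-D}\}\le(qm)^{-D/2}.$$
The middle expression is at most $1/4$, because $D\ge2$. Lemma 5.1 therefore applies with
$$V=\kappa^2(qm)^{-D/2}.$$

*First choice of parameters.* Take $B=a=2$, $f=\xi_1\xi_2$ and
$$\ell=\max\Big\{1,\Big\lfloor\min\Big(\log_{81}\frac1{12\varepsilon},\ \frac k{6000}\Big)\Big\rfloor\Big\}.$$
The influence is at most $10$. Since $\varepsilon\le10^{-3}$, we have $81^\ell\le1/(12\varepsilon)$, and so $\kappa\le5\varepsilon\,81^\ell\le5/12$. Eq. 9 gives
$$D\ge\sqrt{k\ell/2}\ge c\sqrt{k\min\{\log(1/\varepsilon),k\}}.$$
If $\ell>1$, then $k\ge6000\ell$ and $D\ge52\ell$. Thus $81^{2\ell}\le2^{13\ell}\le2^{13}2^{D/4}$ in all cases, and
$$V\le C\varepsilon^2(qm)^{-D/4}. \tag{10}$$

*Second choice of parameters.* Take $\ell=1$ and $B=\lfloor\min\{\Lambda/5,k\}\rfloor$, and suppose $B\ge3888$. Put $a=\lfloor B/1296\rfloor-1$, which is at least $2$ and at least $B/3888$. Since $\rho\ge1/9$, Lemma 5.3 provides $f$, and then $\kappa\le10\varepsilon$. The influence is at most $\Lambda$, Eq. 10 holds again, and Eq. 9 gives
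$$D\ge c\sqrt{k\min\{\Lambda,k\}}.$$
If $B<3888$, then $\min\{\Lambda,k\}$ is bounded by a constant, and the first choice already gives this last inequality.

One of the two choices therefore satisfies Eq. 10 with $D\ge c\alpha k$. Since $b\le2qm\le(qm)^2$, Eq. 3 gives $(qm)^{D/4}\ge|S|^{D/(24k)}\ge|S|^{c\alpha}$. Both claims follow from Lemma 5.1. □

### 5.3 Large influence

When the influence exceeds the pattern size by two, the exponent is exactly one.

**Proposition 5.5 (Patterns can be unrelated).** *Let $\Lambda\ge k+2$. Every algorithm consistent on all simulators of influence at most $\Lambda$ satisfies $\mathbb EN\ge|S|\log(1/\delta)/(525\varepsilon^2)$ on $\mathcal G_0$.*

**Proof:** Choose $s^*$ uniformly in $S$. Take two positions $x,x'$ that are matched by $s^*$ and differ on every cell it leaves free. A pattern $s$ matches both exactly when $s\subseteq s^*$.

For each cell $i$ specified by $s^*$, let $x^{(i)}$ be $x$ with that cell changed. A pattern $s\subseteq s^*$ matches none of the $x^{(i)}$ exactly when $s=s^*$. So at most $k+2$ nodes with $\beta=1$ test whether $s=s^*$.

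Let the mean reward be $\frac12+5\varepsilon$ if the test succeeds, and $\frac12$ otherwise. Apply Lemma 5.1 with $V=25\varepsilon^2/|S|$. □

BGP is finished with a pattern once its confidence interval is shorter than $3\varepsilon$. With the second variant of its bounds, it therefore uses $O\big(|S|\varepsilon^{-2}\log(|S|\log(1/\varepsilon)/\delta)\big)$ simulations. For $\Lambda\ge k+2$, only the logarithmic factor can be improved.

## 6 Conclusions

For algorithms that see only rewards, the room for improving BGP on patterns is governed by the ratio $(\Lambda+\log(1/\varepsilon))/k$. When this ratio is very small, small patterns determine the efficiency of all large ones to within the margin, however long and adaptive the game is. For $\Lambda\ge10$, the optimal exponent of $|S|$ then has the order of the square root of the ratio. When $\Lambda\ge k+2$, a game can isolate any single pattern, and racing them all is essentially optimal.

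These are worst-case statements. The constants in the algorithm are very large, and we claim no practical gain for Go programs.

**Further work:** The constant in the exponent remains to be found. It is also natural to ask what can be certified when no bound on the influence is known in advance.
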